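# The Prediction Horizon of Infinite Mixtures of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistate models are fitted to short trajectories and then used to predict a distant future. We determine how far such predictions can reach when each individual follows its own Markov chain on $N$ states and nothing is assumed about the distribution of these chains. For fixed $N$, given $M$ trajectories of length $T$, the state distribution at time $H$ can be predicted consistently if and only if $H=o(T\min\{T,\log M\})$ in discrete time, or $H=o(T\log M)$ in continuous time. The result follows from a stability inequality: two mixtures that nearly agree on short trajectories nearly agree, in total variation, on much longer ones. If each individual is observed only once, the continuous-time horizon drops to $T(\log M)^{2/N}$.

## 1 INTRODUCTION

Decisions about patients and customers often depend on outcomes that lie beyond the available data. A clinical study follows patients for two years, but the value of a treatment depends on their condition after twenty. A business records a few months of subscriptions and needs to know who will still be paying years later [Fader and Hardie, 2007].

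If all individuals follow the same Markov chain, one can estimate its transition matrix and raise it to a power. Real populations are heterogeneous, and since Blumen et al. [1955] they have been described by mixtures of Markov chains. Maystre et al. [2022] develop infinite mixtures with conjugate mixing distributions, give algorithms for the state distribution at a future time, and report accurate predictions on clinical and customer data. They attribute part of this success to the inductive bias of their models.

This raises a question about every mixture model, finite or infinite. How much of a long-term prediction is determined by the data, and how much by the choice of mixing distribution? If two mixtures fit the observed trajectories equally well, for how long must their predictions agree?

### 1.1 OUR CONTRIBUTION

We answer these questions for arbitrary mixing distributions. First, we show that two mixtures within distance $\delta$ on sequences of length $T$ are within distance $C\max\{\delta,e^{-T}\}^{cT/H}$ on sequences of length $H$ (Section 3). In continuous time, the term $e^{-T}$ disappears. The chains may be periodic, absorbing, non-reversible or arbitrarily slow to mix, and their rates need not be bounded.

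Second, we determine the minimax prediction error up to constants in the exponent (Section 4). Third, we do the same for cross-sectional data (Section 5). The resulting horizons are as follows.

| Data on $M$ individuals | Consistent prediction if and only if |
|---|---|
| Discrete-time sequences of length $T$ | $H=o(T\min\{T,\log M\})$ |
| Continuous-time sequences on $[0,T]$ | $H=o(T\log M)$ |
| One observation each in $[0,T]$, continuous time | $H=o(T(\log M)^{2/N})$ |

**A Note on Constants.** Throughout, $c$ and $C$ are positive constants that depend only on $N$ and may change from line to line. They deteriorate very quickly with $N$. Our results describe the scaling in $M$, $T$ and $H$ for a fixed state space, and are not numerical guarantees for a given dataset.

## 2 RELATED WORK

**Mixtures of Markov Chains.** Most guarantees concern finitely many components, which are recovered under rank, separation or mixing conditions [Gupta et al., 2016, Kausik et al., 2023, Lee et al., 2025]. Browning and Carro [2014] study identification for two-state chains with unrestricted heterogeneity. In our setting the mixing distribution is not identifiable, even from infinitely long sequences. For example, if a state is visited only once, only its mean transition probabilities can be learned. Prediction therefore cannot be reduced to estimating the mixing distribution.

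**Independent Observations.** The closest results concern mixtures of independent trials. From $M$ coins tossed $T$ times each, the distribution of the biases can be learned to Wasserstein accuracy $\max\{1/T,1/\sqrt{T\log M}\}$, for $T$ up to a power of $M$, and this is optimal [Tian et al., 2017, Vinayak et al., 2019]. This accuracy equals $H^{-1/2}$ at our horizon. A logarithmic extrapolation factor also governs the unseen species problem [Good and Toulmin, 1956, Orlitsky et al., 2016]. These analyses rely on binomial or Poisson counts, from which all low-order moments can be estimated. A Markov trajectory reveals only those monomials in the transition probabilities whose exponents can be traced by a path, and it visits different states at unknown and very different rates.

**Extrapolation of Survival Curves.** For a single transition, the problem is to extrapolate a completely monotone function, and Brown and Grabovsky [2024] prove a sharp power-law stability estimate. The quadratic limit in discrete time reflects the approximation of $x^H$ by polynomials of degree about $\sqrt H$ [Newman and Rivlin, 1976]. We are not aware of a corresponding result for general multistate trajectories.

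**Duality and Complex Analysis.** Moduli of continuity characterize the minimax risk of linear functionals [Donoho and Liu, 1991]. We borrow from Moitra and Saks [2013] and Polyanskiy and Wu [2019] the strategy of bounding such a modulus by complex analysis and obtaining an estimator by duality. Our main technical contribution is the bound on the modulus for Markov trajectories.

## 3 STABILITY OF MIXTURES

We fix notation in Section 3.1, state the main inequality in Section 3.2, and extend it to continuous time in Section 3.3. Proofs are in Appendix A.

### 3.1 PRELIMINARIES

The state space is $[N]$, with $N\ge2$. In discrete time, a *chain* $\omega=(o,\Theta)$ consists of an initial state and a transition matrix $\Theta=[\theta_{ij}]$, and a sequence of length $T$ is a tuple $(s_0,\dots,s_T)$. In continuous time, $\Theta$ is replaced by a generator $\Lambda$, and a sequence is a right-continuous path on $[0,T]$. We write $P^T_\omega$ for the law of the sequence.

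A *mixture* is any probability measure on chains. For a finite signed measure $\mu$ on chains, define
$$P_\mu^T=\int P^T_\omega\,d\mu(\omega),\qquad \|\mu\|_T=\|P^T_\mu\|.$$
Here $\|\cdot\|$ is the total variation norm, scaled so that probability measures have norm one. For $T\le H$ we have $\|\mu\|_T\le\|\mu\|_H\le\|\mu\|$. We write $\mu(f)=\int f\,d\mu$.

### 3.2 DISCRETE-TIME MODEL

**Theorem 1.** *For every $N$ there is a constant $K$ such that, for all integers $1\le T\le H$, all $L\in[0,T]$ and all finite signed measures $\mu$,*
$$\|\mu\|_H\le K\exp\Big(-\frac{LT}{KH}\Big)\|\mu\|+e^{L}\|\mu\|_T. \tag{1}$$

Suppose that two mixtures satisfy $\|\mu-\nu\|_T\le\delta\le1$. Taking $L=\frac12\min\{T,\log(1/\delta)\}$ gives
$$\|\mu-\nu\|_H\le C\max\{\delta,e^{-T}\}^{cT/H}.$$
This controls the entire law of the long sequence, including occupation times and first passage times. The prefactor does not grow with $T$ or $H$, which is what allows us to pass to continuous time.

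**Idea of the Proof.** The likelihood of a long sequence is a monomial in $\Theta$, whose exponent is the matrix of transition counts. We would like to scale this exponent down by a factor $T/H$, using analytic continuation. However, the scaled counts are not integers, and small counts cannot be rounded accurately.

We therefore decompose the counts into cycles and shrink their multiplicities only as far as accurate rounding allows. We then freeze the rarest cycle and continue with the others. There are at most $N^2$ cycles, and each one costs only a constant factor in the exponent.

### 3.3 CONTINUOUS-TIME MODEL

**Corollary 1.** *In continuous time, (1) holds for all real $0<T\le H$ and all $L\ge0$.*

Thus $\|\mu-\nu\|_H\le C\|\mu-\nu\|_T^{cT/H}$ for any two mixtures of continuous-time chains.

## 4 PREDICTIVE STATE DISTRIBUTION

We now observe $M$ independent sequences $s^1,\dots,s^M$ of length $T$ from an unknown mixture $\mu$. The goal is to estimate the distribution $\pi_H^\star$ of the state at a time $H>T$. Define
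$$R(M,T,H)=\inf_{\hat\pi}\sup_\mu\mathbf E\|\hat\pi-\pi_H^\star\|_1 .$$
Let $L_\star=\min\{T,\log M\}$ in discrete time and $L_\star=\log M$ in continuous time.

**Theorem 2.** *For all $M\ge1$ and $H>T>0$,*
$$c\,e^{-CL_\star T/H}\le R(M,T,H)\le C\,e^{-cL_\star T/H}.$$
*The upper bound also holds for estimating the mean of any measurable function $F$ of the length-$H$ sequence with $|F|\le1$. It is attained by an estimator of the form $\frac1M\sum_m g(s^m)$.*

The error therefore vanishes exactly when $H=o(TL_\star)$. In discrete time, no number of individuals allows consistent prediction beyond order $T^2$. The lower bound uses a single transition into an absorbing state. Up to constants, general multistate prediction is thus no harder than survival analysis.

**Maximum Likelihood.** Practitioners usually fit one model and use it for all predictions. With enough sequences, this is also rate-optimal.

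**Proposition 1.** *In discrete time, let $S=N(T+1)^{N^2}$ and $M\ge S^2$. Let $\hat\mu$ maximize the likelihood over all mixtures. Then, for every $H\ge T$,*
$$\mathbf E\|\hat\mu-\mu\|_H\le Ce^{-cL_\star T/H}.$$

Both results are proved in Appendix B.

## 5 CROSS-SECTIONAL DATA

Since the target is a marginal distribution, one might hope to extrapolate the curve $t\mapsto\pi_t^\star$ directly. To examine this, suppose that time is continuous and that we see each of $M$ individuals only once. The observation times lie in $[0,T]$ and are chosen in advance, possibly at random. Let $R^\times(M,T,H)$ be the minimax error, optimized over these times as well.

**Theorem 3.** *For all $M\ge1$ and $H>T>0$,*
$$c\,M^{-C(T/H)^{N/2}}\le R^\times(M,T,H)\le C\,M^{-c(T/H)^{N/2}}.$$

For $N=2$, cross-sections reach as far as trajectories, up to constants. For $N\ge3$ they do not, because groups that circulate through the states in opposite directions can cancel each other in the early marginals. The proof is in Appendix B.

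## 6 CONCLUSION

The assumption that every individual is Markovian, with no further structure, supports prediction well beyond the observation window. Within the horizons found here, a parametric mixing distribution is not needed for consistency. Beyond them, any uniform guarantee requires additional assumptions.

We have not determined the correct dependence on $N$. In particular, we do not know whether $K$ in Theorem 1 can be taken polynomial in $N$.

## A PROOF OF THE STABILITY INEQUALITY

All three norms in (1) are additive over initial states. We may therefore fix the initial state $o$ and regard $\mu$ as a measure on transition matrices.

### A.1 TYPES

A *type* is the matrix of transition counts of some sequence that starts at $o$. It determines the final state of that sequence. For a nonnegative matrix $x$, with entries indexed by edges $e=(i,j)$, write $x_i=\sum_jx_{ij}$ and $|x|=\sum_e x_e$. Define the normalized likelihood
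$$r_x(\Theta)=\prod_{i,j:\,x_{ij}>0}\Big(\frac{\theta_{ij}}{x_{ij}/x_i}\Big)^{x_{ij}}.$$
For a type $k$, let $W(k)$ be the number of sequences of that type multiplied by $\prod(k_{ij}/k_i)^{k_{ij}}$. Then
$$\|\mu\|_t=\sum_{|k|=t}W(k)\,|\mu(r_k)|,\qquad \sum_{|k|=t}W(k)\,r_k(\Theta)=1. \tag{2}$$

We need a measure of how far two types are from being proportional. If $k$ and $k'$ have the same support and the same final state, let $J(k,k')$ be the least integer $J\ge2$ such that
$$\|pk-qk'\|_\infty\le J\quad\text{for some integers }1\le p,q\le J,$$
where $\|\cdot\|_\infty$ is the largest absolute entry. Otherwise set $J(k,k')=\infty$. The identity $pp'k-qq'k''=p'(pk-qk')+q(p'k'-q'k'')$ gives
$$J(k,k'')\le2J(k,k')J(k',k''). \tag{3}$$

**Lemma 1.** *There is an integer $A=A(N)\ge2$ such that, for all $H$ and all nonnegative functions $f$ on types,*
$$\sum_{|k|=H}W(k)\sum_{k'}J(k,k')^{-A}f(k')\le C\sup_t\sum_{|k'|=t}W(k')f(k').$$

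*Proof.* By the formula of Whittle [1955], or equivalently the BEST theorem, the number of sequences of type $k$ is
$$\frac{\prod_ik_i!}{\prod_ek_e!}\sum_{\mathcal T}\prod_{(i,j)\in\mathcal T}\frac{k_{ij}}{k_i}.$$
The sum is over spanning trees of the visited states, directed toward the final state. By Stirling's formula, $W(k)$ is within constant factors of this tree sum multiplied by $\prod_{k_i>0}k_i^{1/2}\prod_{k_e>0}k_e^{-1/2}$.

Fix $J$ and consider the pairs with $|k|=H$ and $J(k,k')=J$. On their common support, $k_e\le Jk'_e+J\le2Jk'_e$, and likewise $k'_e\le2Jk_e$. Hence $W(k)\le CJ^CW(k')$.

Each $k'$ belongs to at most $J^2(2J+1)^{N^2}$ such pairs. Since $\big|pH-q|k'|\big|\le N^2J$, the length $|k'|$ takes at most $J^2(2N^2J+1)$ values. These pairs therefore contribute at most $CJ^{C'-A}$ times the supremum, where $C'$ depends only on $N$. Take $A\ge C'+2$ and sum over $J$. ∎

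Define the envelope $G_k=\sum_{k'}J(k,k')^{-A}r_{k'}$. By Lemma 1, (2) and (3), pointwise in $\Theta$,
$$\sum_{|k|=H}W(k)G_k\le C,\qquad G_{k'}\le(2J(k,k'))^AG_k, \tag{4}$$
where the second inequality holds whenever $J(k,k')$ is finite.

### A.2 SHRINKING AND ROUNDING

We start with a standard interpolation argument on the disc $U=\{z:|z-1|<1\}$.

**Lemma 2.** *Let $n\ge1$ be an integer, let $q\ge2$, and put $t_j=(n+j)/(2nq)$ for $j\in[n]$. There are real numbers $b_j$ with $\sum_j|b_j|\le e^{4n}$ such that every bounded analytic function $f$ on $U$ satisfies*
$$\Big|f(1)-\sum_jb_jf(t_j)\Big|\le e^{-n/(2q)}\sup_U|f|.$$

*Proof.* The Blaschke product $B(z)=\prod_j\frac{z-t_j}{z+t_j-t_jz}$ has modulus one on $\partial U$, and $B(1)=\prod_j(1-t_j)\le e^{-n/(2q)}$. Apply the residue theorem to $\frac{B(1)f(z)}{(z-1)B(z)}$ on circles approaching $\partial U$. This gives the inequality with $b_j=\frac{B(1)}{(1-t_j)B'(t_j)}$.

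Using $(n-1)!\ge(n/e)^{n-1}$, we find
$$|B'(t_j)|\ge\prod_{l\ne j}\frac{|t_j-t_l|}{t_j+t_l}\ge\frac{(j-1)!\,(n-j)!}{(4n)^{n-1}}\ge(8e)^{-(n-1)}.$$
Thus $\sum_j|b_j|\le n(8e)^{n-1}\le e^{4n}$. ∎

For the rest of this subsection, fix a type $u$ with support $\mathcal E$. Fix also $d\le N^2$ simple directed cycles $\gamma_1,\dots,\gamma_d$ in $\mathcal E$, self-loops included, and identify them with their indicator matrices. For $y\in[0,\infty)^d$, put
$$x(y)=u+\sum_iy_i\gamma_i .$$
By Euler's theorem, $x(y)$ is a type with the same final state as $u$ whenever $y$ is integral.

If $\theta_e=0$ for some $e\in\mathcal E$, then every $r_{x(y)}(\Theta)$ vanishes. In proving pointwise bounds we may therefore assume that $\Theta$ is positive on $\mathcal E$.

Let $x$ and $x'$ have support $\mathcal E$, and put $\psi_{ij}=\log(\theta_{ij}x_i/x_{ij})$ on $\mathcal E$. Then $r_x=e^{\langle\psi,x\rangle}$, and
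$$e^{\langle\psi,x'\rangle}=e^{D(x,x')}\,r_{x'},\qquad D(x,x')=\sum_{(i,j)\in\mathcal E}x'_{ij}\log\frac{x'_{ij}/x'_i}{x_{ij}/x_i}. \tag{5}$$
The quantity $D$ does not depend on $\Theta$. For every $t>0$,
$$D(x,x')\le\sum_{e\in\mathcal E}\Big(x'_e\log\frac{x'_e}{tx_e}-x'_e+tx_e\Big),$$
because the difference is the same nonnegative expression evaluated on the row sums. We use two consequences:
$$D(x,x')\le\sum_{e\in\mathcal E}\frac{(x'_e-x_e)^2}{x_e},\qquad D(u+v,u+tv)\le|u|\,(t-1-\log t). \tag{6}$$
The first follows from $t=1$ and $\log z\le z-1$. The second holds for $v\ge0$ supported in $\mathcal E$, by the log-sum inequality.

**Lemma 3 (shrinking).** *Let $v\ge0$ be supported in $\mathcal E$. Let $a\ge|u|$ and $q\ge2$ be positive integers, let $n=12aq$, and take $t_j$ as in Lemma 2. There are coefficients $c_j$, independent of $\Theta$, with $\sum_j|c_j|\le e^{4n}$ and*
$$\Big|r_{u+v}-\sum_jc_j\,r_{u+t_jv}\Big|\le e^{-a}\sup_{l=0,1,\dots}2^{-la}\,r_{u+2^{1-l}v}.$$

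*Proof.* Take $x=u+v$ in (5), and apply Lemma 2 to $f(z)=z^{4a}e^{\langle\psi,u+zv\rangle}$. We have $f(1)=r_{u+v}$. By (5) and (6), $f(t_j)$ equals $r_{u+t_jv}$ multiplied by a number in $[0,1]$ that does not depend on $\Theta$. Let $c_j$ be $b_j$ times this number.

If $z\in U$ and $t=\operatorname{Re}z$, then $0<t<2$ and $|z|^2<2t$. Hence $|f(z)|\le(2t)^{2a}e^{\langle\psi,u+tv\rangle}$. The exponential is monotone in $t$, so it is at least as large at one of the two powers of two that enclose $t$. Call that point $t'=2^{1-l}$, and note that $t\le2t'$. By (5) and (6),
$$|f(z)|\le(4t')^{2a}e^{a(t'-1-\log t')}\,r_{u+t'v}\le(32e)^a\,2^{-la}\,r_{u+t'v}.$$
Finally, $32e\le e^5$ and $e^{-n/(2q)}=e^{-6a}$. ∎

**Lemma 4 (rounding).** *Let $y\in[0,\infty)^d$.*

*(a) We have $r_{x(y)}\le e^{N^6}\max_m r_{x(m)}$, where the maximum is over nonnegative integer vectors with $\|m-y\|_\infty\le1$.*

*(b) Let $n\ge1$ be an integer with $\min_iy_i\ge18N^3n$, and let $\mathcal M=\{m\in\mathbf Z^d:\|m-y\|_\infty\le3n\}$. There are coefficients $c_m$, independent of $\Theta$, with $\sum_m|c_m|\le e^{(d+1)n}$ and*
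$$\Big|r_{x(y)}-\sum_{m\in\mathcal M}c_m\,r_{x(m)}\Big|\le2^de^{-n/2}\max_{m\in\mathcal M}r_{x(m)}.$$

*Proof.* Take $x=x(y)$ in (5) and put $\varphi_i=\langle\psi,\gamma_i\rangle$. Then
$$r_x\exp\Big(\sum_i(m_i-y_i)\varphi_i\Big)=e^{D(x,x(m))}\,r_{x(m)}. \tag{7}$$

For (a), round $y_i$ up if $\varphi_i\ge0$, and down otherwise. Since $x_e\ge1$ on $\mathcal E$, (6) gives $D\le N^2d^2\le N^6$.

For (b), combine (6) with the Cauchy–Schwarz inequality on each edge. For $m\in\mathcal M$, this gives
$$D(x,x(m))\le N\sum_i\frac{(m_i-y_i)^2}{y_i}\le\frac n2.$$
Interpolate $t\mapsto e^{t\varphi_i}$ by a polynomial at the nodes $\lceil y_i\rceil-y_i+j$, for $0\le j<n$. Let $p_i$ be the value of the interpolant at $0$. Node $j$ lies in $[j,j+1)$, so its Lagrange weight has modulus at most $\binom n{j+1}$. The remainder formula and $|\varphi|\le e^{|\varphi|-1}$ give
$$|1-p_i|\le|\varphi_i|^ne^{n|\varphi_i|}\le e^{-n}e^{2n|\varphi_i|}.$$
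Consequently, $|1-\prod_ip_i|\le2^de^{-n}e^{2n\sum_i|\varphi_i|}$.

Expanding the product and using (7), we obtain $r_x\prod_ip_i=\sum_{m\in\mathcal M}c_mr_{x(m)}$, with $\sum_m|c_m|\le2^{dn}e^{n/2}$. To bound the error, choose $m\in\mathcal M$ such that $(m_i-y_i)\varphi_i\ge2n|\varphi_i|$ for every $i$. Then (7) gives $r_xe^{2n\sum_i|\varphi_i|}\le e^{n/2}r_{x(m)}$. ∎

We now combine the two operations. Set $\kappa=7200N^3$ and $\kappa'=300N^2$.

**Lemma 5.** *Let $a\ge\max\{|u|,A\}$ and $q\ge2$ be integers. Let $x=x(m)$, where the $m_i\ge\kappa aq^2$ are integers. There is a type $x'=x(m')$ with $0\le m'_i\le2m_i/q$ and $J(x,x')\le(aq)^C$ such that*
$$e^a|\mu(r_x)|\le Ce^{-a/2}\,|\mu|(G_x)+e^{\kappa'aq}\,|\mu(r_{x'})|.$$

*Proof.* Suppose that $t=p/p'\in(0,2]$ with $p,p'$ positive integers. Let $m'$ be a nonnegative integer vector with $\|m'-tm\|_\infty\le\rho$, where $\rho$ is an integer. Since $px-p'x(m')=(p-p')u+p'\sum_i(tm_i-m'_i)\gamma_i$, we have
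$$J(x,x(m'))\le p'(a+N^2\rho). \tag{8}$$

Apply Lemma 3 with $v=\sum_im_i\gamma_i$ and with $2a$ in place of $a$. Integrate against $\mu$, and let $t$ be the node that maximizes $|\mu(r_{x(tm)})|$. Then $t\in(\frac1{2q},\frac1q]$ is a multiple of $1/(48aq^2)$, and
$$e^a|\mu(r_x)|\le e^{-a}\,|\mu|\Big(\sup_l2^{-2la}\,r_{x(2^{1-l}m)}\Big)+e^{97aq}\,|\mu(r_{x(tm)})|. \tag{9}$$
By Lemma 4(a) and (8), $r_{x(2^{1-l}m)}\le e^{N^6}2^{lA}(a+N^2)^AG_x$. As $a\ge A$, the first term of (9) is at most $Ce^{-a/2}|\mu|(G_x)$.

For the second term, apply Lemma 4(b) with $y=tm$ and $n=200aq$. Its hypothesis holds because $y_i\ge\kappa aq/2=18N^3n$. Every $m'\in\mathcal M$ satisfies $0\le m'_i\le2y_i\le2m_i/q$, and $J(x,x(m'))\le(aq)^C$ by (8). The rounding error therefore contributes at most
$$2^de^{-3aq}(aq)^{CA}\,|\mu|(G_x)\le Ce^{-a/2}\,|\mu|(G_x).$$
Choose $m'\in\mathcal M$ to maximize $|\mu(r_{x(m')})|$, and use $97+200(N^2+1)\le\kappa'$. ∎

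### A.3 FROM LONG TO SHORT SEQUENCES

**Lemma 6.** *There is a constant $K_1=K_1(N)\ge1$ with the following property. Let $k$ be a type with $|k|=H\ge T$, and let $\ell\ge\ell_0:=\max\{2N^3,A\}$ be an integer. Suppose that $\bar a:=K_1\ell H/T\le T/2$. Then there is a type $k'$ with $|k'|\le T$ and $J(k,k')\le\bar a^{C}$ such that*
$$e^\ell|\mu(r_k)|\le C\,|\mu|(G_k)+e^{\bar a}\,|\mu(r_{k'})|.$$

*Proof.* **Decomposition.** Erasing loops writes $k$ as a simple path plus simple cycles. Let $u$ consist of the path and at most $N^2$ of these cycles, chosen to cover the support of $k$. Then $|u|\le2N^3$, and $u$ is a type by Euler's theorem.

The difference $k-u$ is a nonnegative integer circulation. Repeatedly subtract from it the largest possible multiple of a simple cycle in its support. Each subtraction removes an edge from the support, so $k=u+\sum_{i=1}^dm_i\gamma_i$ with $d\le N^2$.

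**Iteration.** We maintain a type $x=u+v$, where $v=\sum_im_i\gamma_i$ is a sum over *active* cycles, and an integer $a\ge|u|$. Initially $x=k$, $a=\ell$, and all cycles are active. While $|v|>T/2$, let $m_*$ be the smallest active multiplicity and perform one of two steps.

- *Freeze.* If $m_*<4\kappa a$, move all copies of the corresponding cycle from $v$ to $u$ and deactivate it. Replace $a$ by $(1+4\kappa N)a$.
- *Shrink.* Otherwise, let $q_1=\lfloor\sqrt{m_*/(\kappa a)}\rfloor$, $q_2=\lceil4|v|/T\rceil$ and $q=\min\{q_1,q_2\}\ge2$. Replace $m$ by the vector $m'$ from Lemma 5, and replace $a$ by $\kappa'aq$.

Both steps preserve $a\ge|u|$.

**Number of steps.** A shrink with $q=q_2$ leaves $|v|\le T/2$ and ends the iteration. If $q=q_1$, then $m_*<4\kappa aq^2$. The new smallest multiplicity is then less than $8\kappa aq\le4\kappa(\kappa'aq)$, so the next step, if there is one, is a freeze. There are at most $d$ freezes, and hence at most $2N^2+1$ steps.

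**Size of $a$.** Each step multiplies the product $a|v|$ by at most $\max\{1+4\kappa N,2\kappa'\}$. Thus $a|v|\le C\ell H$ throughout.

Before any step we have $|v|/T>1/2$, and so $q_2\le6|v|/T$. Either step therefore replaces $a$ by at most $Ca|v|/T$. It follows that $a\le K_1\ell H/T=\bar a$ throughout, for a suitable $K_1$. At termination, $|x|\le a+T/2\le T$.

**Errors.** The value of $a$ only increases, and the number of steps is bounded. By (3) and Lemma 5, we therefore have $J(k,x)\le a^C$ at every stage. By (4), the error term in each use of Lemma 5 is at most
$$Ce^{-a/2}(2a^C)^A\,|\mu|(G_k)\le C\,|\mu|(G_k).$$
A freeze leaves $x$ unchanged and can only increase $e^a|\mu(r_x)|$. Chain the inequalities and let $k'$ be the final value of $x$. ∎

*Proof of Theorem 1.* Under the hypotheses of Lemma 6,
$$e^\ell|\mu(r_k)|\le C\,|\mu|(G_k)+\bar a^{CA}e^{\bar a}\sum_{|k'|\le T}J(k,k')^{-A}|\mu(r_{k'})|.$$
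Multiply by $W(k)$ and sum over $|k|=H$. Bound the first term by (4). Bound the second by Lemma 1, with $f(k')=|\mu(r_{k'})|\mathbf 1\{|k'|\le T\}$. By (2), there is a constant $K_2\ge2K_1$ such that
$$\|\mu\|_H\le Ce^{-\ell}\|\mu\|+e^{K_2\ell H/T}\|\mu\|_T .$$
Take $\ell=\lfloor LT/(K_2H)\rfloor$, so that $\bar a\le L/2\le T/2$. If $\ell\ge\ell_0$, we obtain (1). Otherwise, (1) follows from $\|\mu\|_H\le\|\mu\|$, provided that $K\ge\max\{K_2,e^{\ell_0}\}$. ∎

*Proof of Corollary 1.* Let $\Delta=T/2^j$, and let $\mu_j$ be the image of $\mu$ under $(o,\Lambda)\mapsto(o,e^{\Delta\Lambda})$. Put $T_j=2^j$ and $H_j=\lfloor H/\Delta\rfloor$. Then
$$\|\mu_j\|\le\|\mu\|,\qquad\|\mu_j\|_{T_j}\le\|\mu\|_T,\qquad T_j/H_j\ge T/H.$$
Once $2^j\ge L$, Theorem 1 bounds $\|\mu_j\|_{H_j}$ by the right-hand side of (1). The grids are nested and dense, paths are right-continuous, and almost surely there is no jump at $H$. Martingale convergence gives $\|\mu_j\|_{H_j}\to\|\mu\|_H$. ∎

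## B PROOFS OF THE MINIMAX BOUNDS

### B.1 UPPER BOUNDS FOR TRAJECTORIES

*Upper bound in Theorem 2.* All the laws $P_\omega^T$ are dominated by one probability measure $Q$. In continuous time, we can take a uniform initial state and unit rates. Let $\varepsilon=K\exp(-L_\star T/(4KH))$. Consider pairs $(\mu,p)$, where $\mu$ is a finite signed measure and $p\in L^1(Q)$, with the norm $\varepsilon\|\mu\|+e^{L_\star/4}\|p\|_1$.

On the subspace where $p=dP^T_\mu/dQ$, the linear functional $\int F\,dP_\mu^H$ has norm at most one, by (1). Extend it by the Hahn–Banach theorem. Its second component is integration against a function $g$ with $|g|\le e^{L_\star/4}$, and its first component has norm at most $\varepsilon$. Evaluating at point masses gives
$$\Big|\int F\,dP^H_\omega-\int g\,dP^T_\omega\Big|\le\varepsilon\quad\text{for every chain }\omega.$$
The estimator $\frac1M\sum_mg(s^m)$ thus has mean absolute error at most
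$$\varepsilon+e^{L_\star/4}M^{-1/2}\le\varepsilon+e^{-L_\star/4}.$$
To estimate $\pi_H^\star$, apply this to the $N$ indicators of the final state. ∎

*Proof of Proposition 1.* The initial state and the transition counts form a sufficient statistic with at most $S$ values. Let $p_\mu$ be its law and $\hat p$ its empirical law. A maximizer $\hat\mu$ exists by compactness, and
$$\mathrm{KL}(\hat p\,\|\,p_{\hat\mu})\le\mathrm{KL}(\hat p\,\|\,p_\mu)\le\chi^2(\hat p\,\|\,p_\mu).$$
The last term has mean at most $S/M$. Pinsker's inequality gives $\mathbf E\|\hat\mu-\mu\|_T\le2\sqrt{2S/M}\le3M^{-1/4}$. Apply (1) with $L=L_\star/8$. ∎

### B.2 LOWER BOUNDS

We use Le Cam's two-point method. A signed measure $\mu$ with total mass zero and $\|\mu\|\le1$ is the difference of two mixtures. Suppose that, for each observation, the two laws differ by at most $1/M$ in norm. Then the laws of the datasets differ by at most $1$. The minimax error is therefore at least one quarter of the $\ell_1$ distance between the two targets.

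**Lemma 7.** *Let $\alpha\in\{\pi/2,\pi/N\}$ and $\zeta=\mathrm ie^{-\mathrm i\alpha}$. Let $B$ be analytic and bounded by one on $\{\operatorname{Re}w\ge0\}\setminus\{0\}$, and real for $w>0$. Suppose that $|w^2B'(w)|\le b$ on the imaginary axis. Put*
$$\phi(t)=\frac{w^2B(w)}{(1+w)^4},\quad\text{where }w=t^{\pi/(2\alpha)},\qquad\phi(0)=0 .$$
*Then there is a complex function $h$ with $\|h\|_1\le C(1+b)$ such that*
$$\phi(t)=\operatorname{Re}\int_0^\infty e^{-\lambda\zeta t}h(\lambda)\,d\lambda\qquad\text{for all }t\ge0.$$

*Proof.* Let $f(\rho)=\phi(\rho e^{\mathrm i\alpha})$ for $\rho>0$, and $f(\rho)=0$ otherwise. Apply Cauchy's formula on the sector $|\arg z|<\alpha$. The two boundary rays give conjugate contributions, so for $t>0$,
$$\phi(t)=\operatorname{Re}\frac1\pi\int_0^\infty\frac{f(\rho)}{\zeta t-\mathrm i\rho}\,d\rho .$$
Since $\operatorname{Re}\zeta>0$, this is the stated formula with $h(\lambda)=\frac1\pi\int f(\rho)e^{\mathrm i\lambda\rho}d\rho$.

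The function $f$ is continuous at zero. With $\beta=\pi/(2\alpha)\ge1$, we have
$$|f(\rho)|\le C(1+\rho^\beta)^{-2},\qquad|f'(\rho)|\le C(1+b)\rho^{\beta-1}(1+\rho^\beta)^{-3}.$$
The Cauchy–Schwarz inequality and Plancherel's theorem give $\|h\|_1\le C(\|f\|_2+\|f'\|_2)\le C(1+b)$. The case $t=0$ follows by continuity. ∎

*Lower bound in Theorem 2.* Take $\alpha=\pi/2$, so that $\zeta=1$. Consider the chain that starts in state 1 and jumps to an absorbing state 2 at rate $\lambda/H$. In discrete time, observe it at integer times. Give it the weight $\operatorname{Re}h(\lambda)\,d\lambda/Z$, where $Z=C(1+b)\ge\max\{1,\|h\|_1\}$.

The resulting signed measure $\mu$ has total mass zero. It assigns mass $\phi(t/H)/Z$ to being in state 1 at time $t$. We make two choices of $B$.

First, let $B(w)=e^{-b/w}$ with $b=(T/H)\log M$. Then $\phi$ increases on $[0,1]$, so $\|\mu\|_T\le2\phi(T/H)\le1/M$. Also $\phi(1)=e^{-b}/16$. In both discrete and continuous time, we obtain
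$$R\ge\frac{ce^{-b}}{1+b}\ge cM^{-2T/H}.$$

Second, in discrete time, let $B(w)=\prod_{j=1}^T\frac{w-j/H}{w+j/H}$, for which $b=2T^2/H$ is admissible. Now $\phi(t/H)=0$ for $t=0,\dots,T$, so $\|\mu\|_T=0$. We claim that $B(1)\ge e^{-3T^2/H}$.

- If $H\ge2T$, use $\frac{1-x}{1+x}\ge e^{-3x}$ on $[0,\frac12]$.
- If $T<H<2T$, then $B(1)\ge\binom{2T+1}{T}^{-1}\ge4^{-T}\ge e^{-3T^2/H}$.

Hence $R\ge ce^{-5T^2/H}$ for every $M$. The two bounds together prove the claim. ∎

*Lower bound in Theorem 3.* Take $\alpha=\pi/N$ and $B(w)=e^{-b/w}$, with $b=(T/H)^{N/2}\log M$. Identify the states with the integers modulo $N$. For $\sigma=\pm1$, consider the chain that starts at $o$ and moves from $j$ to $j+\sigma$ at rate $\lambda/(2H\sin\alpha)$. Give it the weight
$$\operatorname{Re}\big(e^{2\mathrm i\alpha\sigma o}h(\lambda)\big)\,d\lambda/Z,$$
where $Z=C(1+b)\ge2N\max\{1,\|h\|_1\}$.

Since $1-e^{-2\mathrm i\alpha}=2\zeta\sin\alpha$, the vector $(e^{2\mathrm i\alpha\sigma j})_j$ is a left eigenvector of the generator, with eigenvalue $-\lambda\zeta/H$. Sum over $o$ and $\sigma$ and integrate over $\lambda$. The signed mass in state $j$ at time $t$ is
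$$2\cos(2\pi j/N)\,\phi(t/H)/Z .$$
The total mass is zero. The $\ell_1$ norm of this vector is at most $1/M$ for $t\le T$, and at least $e^{-b}/(8Z)$ at $t=H$. Thus $R^\times\ge ce^{-2b}$. ∎

### B.3 UPPER BOUND FOR CROSS-SECTIONS

Let $\alpha=\pi/N$. By the theorem of Dmitriev and Dynkin [1946], every nonzero eigenvalue $\xi_l$ of an $N$-state generator $\Lambda$ satisfies $|\arg\xi_l|\ge\pi/2+\alpha$. We first show that, for $0<\eta\le\alpha$,
$$|(e^{z\Lambda})_{oj}|\le C\eta^{-N-1}\quad\text{whenever }|\arg z|\le\alpha-\eta. \tag{10}$$

An entry of $(\xi I-\Lambda)^{-1}$ has the form $p(\xi)/\prod_{l=1}^N(\xi-\xi_l)$ with $\deg p<N$. For $\xi>0$, it lies in $[0,1/\xi]$. For complex $\xi$, equivalence of norms on polynomials gives
$$|p(\xi)|\le C\max_{|\xi|\le x\le2|\xi|}|p(x)|\le\frac C{|\xi|}\prod_l(|\xi|+|\xi_l|).$$
Let $\vartheta=\pi/2+\alpha-\eta/2$. If $|\arg\xi|\le\vartheta$, then $|\xi-\xi_l|\ge\sin(\eta/4)(|\xi|+|\xi_l|)$. The resolvent entry is then at most $C\eta^{-N}/|\xi|$ in modulus.

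Now write $e^{z\Lambda}=\frac1{2\pi\mathrm i}\int e^{z\xi}(\xi I-\Lambda)^{-1}d\xi$. Integrate along the rays $\arg\xi=\pm\vartheta$, $|\xi|\ge1/|z|$, joined by the arc of radius $1/|z|$ through the positive axis. We have $|e^{z\xi}|\le e$ on the arc, and $|e^{z\xi}|\le e^{-|z\xi|\sin(\eta/2)}$ on the rays. This proves (10).

For $w\in U$ we have $|w|<2\cos(\arg w)\le\pi-2|\arg w|$. Hence $z=Hw^{2/N}$ satisfies $|\arg z|\le\alpha-|w|/N$. Averaging (10) over the mixture shows that every coordinate of
$$f(w)=w^{N+1}\pi^\star_{Hw^{2/N}}$$
extends analytically to $U$ and is bounded there by $C$.

Apply Lemma 2 with $q=2(H/T)^{N/2}$ and $n=1+\lfloor\frac1{16}\log M\rfloor$. The times $\tau_j=Ht_j^{2/N}$ lie in $[0,T]$, and
$$\Big\|\pi_H^\star-\sum_jb_jt_j^{N+1}\pi^\star_{\tau_j}\Big\|_1\le Ce^{-n/(2q)}\le CM^{-(T/H)^{N/2}/64}.$$
Observe each individual at a time $\tau_j$ drawn with probability proportional to $|b_j|$. Importance weighting gives an unbiased estimator of the sum, which is an average of $M$ independent terms bounded by $e^{4n}\le e^4M^{1/4}$. Its mean absolute deviation is at most $CM^{-1/4}$, which completes the proof of Theorem 3. ∎
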